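# TABULAR Q-LEARNING DESCENDS A CONVEX OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning and asynchronous value iteration are usually analyzed through a maximum-norm contraction, which credits no progress to an individual update. For policy evaluation, Sharifnassab and Sutton recently showed that every nontrivial expected one-state update lowers the stationary-weighted absolute Bellman error. In control, no convex function of the Bellman error has this property in general. In this paper, we show that expected tabular Q-learning nevertheless descends a fixed convex function of the value estimates, in every finite discounted Markov decision process. An update of any entry, with any step size in $(0,1]$, lowers this function in proportion to a power of that entry's Bellman error. The policy-evaluation theorem is a special case. We also determine exactly which convex rates of decrease are attainable with constants independent of the number of states. With $A$ actions and discount $\gamma$, the power $q\ge1$ is attainable if and only if $A\gamma^q<1$. When $A\gamma^q>1$, the necessary constants grow exponentially with the number of states. The descent inequality identifies Gauss–Seidel value iteration with exact convex coordinate minimization, and it gives a finite-sample bound for sampled Q-learning that needs no coverage assumption.

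## 1 Introduction

Learning an optimal policy from experience is the control problem of reinforcement learning, and Q-learning (Watkins & Dayan 1992) is its basic tabular algorithm. Each step moves one table entry toward a bootstrapped target. Convergence follows from the contraction of the Bellman operator (Tsitsiklis 1994), but that argument records progress only after all entries have been visited. It does not say what a single update improves.

For a fixed policy, Sharifnassab & Sutton (2026, Theorem 1) answer this question. Let $\delta_v$ be the Bellman error of the estimates $v$, let $d_\pi$ be the policy's stationary distribution, and put $BE_1(v)=\sum_s d_\pi(s)|\delta_v(s)|$. They prove that an expected temporal-difference (TD) update of state $s$ with step size $\alpha\in(0,1]$ satisfies

$$BE_1(v')\le BE_1(v)-\alpha(1-\gamma)d_\pi(s)|\delta_v(s)|.\tag{1}$$

Their analysis leaves control aside, and there is an obstacle to extending it. The weights in (1) belong to one policy, whereas the greedy policy changes with the estimates. Once $A\gamma\ge1$, there is a problem with $A$ actions on which no norm of the Bellman error, however weighted, decreases at every nontrivial update (Proposition 1).

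Our main contribution is a descent theorem for control at every discount factor. Take any $q\ge1$ with $A\gamma^q<1$ and any positive distribution $d$ on the table entries. We construct a convex function $\Phi$, minimized only at the optimal values, such that an expected update of any entry $x$ satisfies

$$\Phi(v')\le\Phi(v)-\alpha\,d(x)\,|\delta_v(x)|^q.\tag{2}$$

No ergodicity, action gap, or sampling distribution is assumed, and our bounds on $\Phi$ do not depend on the number of states. With one action, $q=1$, and $d=d_\pi$, the function is exactly $BE_1/(1-\gamma)$, and (2) is (1).

Theorem 1 allows a general convex rate in place of the power in (2), subject to a summability condition. Section 5 proves that this condition is necessary for size-independent bounds. It also shows that a linear decrease as in (1) is always possible with some objective, but only with exponentially large worst-case constants when $A\gamma>1$.

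We draw two further consequences. Solving the Bellman optimality equation in one coordinate is the same as minimizing $\Phi$ in that coordinate (Section 4). Also, under any behavior, sampled Q-learning can visit an entry with a large Bellman error only a limited number of times (Section 6).

## 2 Background and Notation

We consider a finite Markov decision process (MDP) with states $\mathcal S$, a set $\mathcal A$ of $A$ actions, mean rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $y^+=\max(y,0)$. Inequalities, scalar functions, and the addition of a scalar act on vectors componentwise.

Estimates are vectors $v\in\mathbb R^{\mathcal X}$, where $\mathcal X$ is a finite set of entries. We use three properties of the Bellman operator $T$. Each component of $T$ is convex, and for some stochastic matrix $P$ and some $\kappa\ge1$,

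$$\|Tv-Tw\|_\infty\le\gamma\|v-w\|_\infty,\tag{3}$$

$$(Tv-Tw)^+\le M(v-w)^+,\qquad M\stackrel{\rm def}{=}\gamma\kappa P.\tag{4}$$

We write $v_*$ for the fixed point of $T$ and $\delta_v=Tv-v$ for the Bellman error. The following operators have all three properties.

**Q-learning.** Here $\mathcal X=\mathcal S\times\mathcal A$ and $Tv(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}v(s',a')$. A difference of maxima is at most the sum of the positive parts of the differences. Hence (4) holds with $\kappa=A$ and $P$ the state–action chain of the uniform policy.

**Value iteration.** Here $\mathcal X=\mathcal S$ and $Tv(s)=\max_a\{r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\}$. Condition (4) holds whenever $p(s'|s,a)\le\kappa P(s,s')$ for all $s,a,s'$. The uniform policy gives $\kappa=A$, and a smaller $\kappa$ is available when the actions have similar transitions.

**TD prediction.** This is the one-action case, with $\kappa=1$ and $P$ the chain of the evaluated policy.

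**Expected updates.** We study updates of the form

$$v'=v+D\delta_v,\qquad D=\operatorname{diag}(\alpha(x)),\quad 0\le\alpha(x)\le1.\tag{5}$$

An asynchronous update has only one nonzero $\alpha(x)$. The form (5) also includes block updates and the average of asynchronous updates over a sampling distribution.

**Rates.** A *rate* is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. We call it *admissible* if

$$\sum_{j\ge0}\kappa^j\psi(\gamma^j)<\infty.\tag{6}$$

Rates are nondecreasing, so a shift of the index shows that (6) implies $\sum_j\kappa^j\psi(c\gamma^j)<\infty$ for every $c>0$. The power $y^q$ with $q\ge1$ is admissible exactly when

$$q>q_*\stackrel{\rm def}{=}\frac{\log\kappa}{\log(1/\gamma)}.$$

Every rate is a mixture of hinges:

$$\psi(y)=\int_{[0,\infty)}(y-\tau)^+\,m(d\tau),\tag{7}$$

where $m([0,\tau])$ is the right derivative of $\psi$ at $\tau$.

## 3 Descent under Asynchronous Control Updates

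In this section we construct the objective and prove that it decreases. The starting point is the linear program for an MDP, which minimizes $v$ subject to $Tv\le v$. We unroll its constraints in time and penalize their violation. For a sequence $u=(u_0,u_1,\dots)$ in $\mathbb R^{\mathcal X}$, define the vector

$$J(u)\stackrel{\rm def}{=}u_0+2\sum_{j\ge0}M^j\,(Tu_{j+1}-u_j)^+,\tag{8}$$

whose components may be $+\infty$. For the constant sequence $u_j=v$, the series can diverge when $\gamma\kappa\ge1$. We therefore let $u_j$ differ from $v$ by a tolerance that grows with $j$. For $\theta\ge0$, put $\theta_j=\theta\gamma^{-j}$, and call $u$ *feasible for $v$* if $\|u_j-v\|_\infty\le\theta_j$ for all $j$. Let

$$F_\theta(v)\stackrel{\rm def}{=}\inf\{J(u):u\text{ is feasible for }v\},\tag{9}$$

with the infimum taken separately in each component. For the operators of Section 2, each component is the value of a linear program with countably many variables.

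Fix any probability vector $d$ on $\mathcal X$. The objective combines all tolerances:

$$\Phi_\psi(v)\stackrel{\rm def}{=}\int_{[0,\infty)}d^\top\big(F_{\tau/3}(v)-v_*\big)^+\,m(d\tau).\tag{10}$$

The integrand is nonnegative and nonincreasing in $\tau$, so the integral is well defined.

**Theorem 1 (Convex Descent for Expected Updates).** *For every admissible rate $\psi$, the function $\Phi_\psi$ is finite and convex. Every update (5) satisfies*

$$\Phi_\psi(v')\le\Phi_\psi(v)-\sum_x\alpha(x)\,d(x)\,\psi\big(|\delta_v(x)|\big).\tag{11}$$

*Moreover, with $e=v-v_*$,*

$$d^\top\psi(|e|)\ \le\ \Phi_\psi(v)\ \le\ \sum_{j\ge0}\kappa^j\,d^\top P^j\psi\big(3\gamma^j|e|\big).\tag{12}$$

*In particular, if $d>0$ and $\psi$ is positive on $(0,\infty)$, then every update that changes $v$ strictly decreases $\Phi_\psi$.*

The proof uses two lemmas. The first applies the update to all terms of a feasible sequence at once. The changes in consecutive penalties then cancel.

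**Lemma 1 (Descent at a fixed tolerance).** *For every $\theta\ge0$ and every update (5),*

$$F_\theta(v')+D\big(|\delta_v|-2\theta\big)^+\le F_\theta(v).\tag{13}$$

*Proof.* Let $u$ be feasible for $v$. Put $\rho_j=Tu_{j+1}-u_j$ and $u'_j=u_j+D\rho_j$. Then

$$u'_j-v'=(I-D)(u_j-v)+D(Tu_{j+1}-Tv).$$

By (3), $\|Tu_{j+1}-Tv\|_\infty\le\gamma\theta_{j+1}=\theta_j$. Each component of $u'_j-v'$ is thus a convex combination of two numbers in $[-\theta_j,\theta_j]$, and $u'$ is feasible for $v'$.

The residuals of $u'$ are $\rho'_j=(I-D)\rho_j+Tu'_{j+1}-Tu_{j+1}$. By (4),

$$(\rho'_j)^+\le(I-D)\rho_j^++MD\rho_{j+1}^+.$$

Multiply by $M^j$ and sum over $j<k$. The terms containing $D$ telescope:

$$\sum_{j<k}M^j(\rho'_j)^+\le\sum_{j<k}M^j\rho_j^+-D\rho_0^++M^kD\rho_k^+\le\sum_{j\le k}M^j\rho_j^+-D\rho_0^+.$$

Letting $k\to\infty$ gives

$$J(u')\le J(u)+D\rho_0-2D\rho_0^+=J(u)-D|\rho_0|.$$

Finally, $\|\rho_0-\delta_v\|_\infty\le\gamma\theta_1+\theta_0=2\theta$, so $|\rho_0|\ge(|\delta_v|-2\theta)^+$. Use $F_\theta(v')\le J(u')$ and take the infimum over $u$ in each component. □

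**Lemma 2 (Comparison with the value error).** *For every $\theta\ge0$,*

$$\max\{-\theta,\ |e|-3\theta\}\ \le\ F_\theta(v)-v_*\ \le\ 2\sum_{j\ge0}\kappa^jP^j\big(\gamma^j|e|-\theta\big)^+.\tag{14}$$

*Proof.* For the lower bound, let $u$ be feasible, with residuals $\rho_j$. Repeated use of (4) gives

$$T^ku_k-u_0=\sum_{j<k}\big(T^j(Tu_{j+1})-T^ju_j\big)\le\sum_{j\ge0}M^j\rho_j^+.$$

By (3), $T^ku_k\ge v_*-\gamma^k\|e\|_\infty-\theta$. Put $z=u_0-v_*+\theta$ and let $k\to\infty$. The series is nonnegative, so it is at least $(-z)^+$. Hence

$$J(u)-v_*\ge z-\theta+2(-z)^+=|z|-\theta.$$

Since $\|z-e\|_\infty\le2\theta$, both lower bounds follow.

For the upper bound, let $f_j=\operatorname{sign}(e)(|e|-\theta_j)^+$. The sequence $u_j=v_*+f_j$ is feasible. By (4), its residuals satisfy $\rho_j^+\le Mf_{j+1}^++(-f_j)^+$. Therefore

$$J(u)-v_*\le f_0+2(-f_0)^++2\sum_{j\ge1}M^j|f_j|\le2\sum_{j\ge0}M^j|f_j|,$$

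and $M^j|f_j|=\kappa^jP^j(\gamma^j|e|-\theta)^+$. □

*Proof of Theorem 1.* Taking positive parts in (14) with $\theta=\tau/3$ gives

$$(|e|-\tau)^+\le\big(F_{\tau/3}(v)-v_*\big)^+\le\sum_{j\ge0}\kappa^jP^j\big(3\gamma^j|e|-\tau\big)^+.$$

Multiplying by $d^\top$ and integrating with (7) proves (12). Admissibility makes the upper bound finite.

Each component of $J$ is convex in $u$, because the components of $T$ are convex and $M\ge0$. The feasibility constraints are jointly convex in $(u,v)$. Thus each component of $F_\theta$ is convex in $v$. Positive parts and nonnegative mixtures preserve convexity, so $\Phi_\psi$ is convex.

It remains to carry the descent through the positive part in (10). Fix $x$ and $\tau=3\theta$, and write

$$g=F_\theta(v)(x)-v_*(x),\qquad g'=F_\theta(v')(x)-v_*(x),\qquad b=(|\delta_v(x)|-\tau)^+.$$

Lemma 1 gives $g'+\alpha(x)b\le g$. Next apply Lemma 1 with $D=I$, followed by Lemma 2 at $Tv$:

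$$g\ge F_\theta(Tv)(x)-v_*(x)+|\delta_v(x)|-2\theta\ge|\delta_v(x)|-3\theta.$$

Hence $g^+\ge b\ge\alpha(x)b$. Together these bounds give $(g')^++\alpha(x)b\le g^+$. Multiply by $d(x)$, sum over $x$, and integrate against $m$ to obtain (11). □

**The prediction case.** Take one action, $d=d_\pi$, and $\psi(y)=y$. Then $m$ is the unit mass at zero, where feasibility forces $u_j=v$. Since $v-v_*=-(I-\gamma P)^{-1}\delta_v$,

$$F_0(v)-v_*=(I-\gamma P)^{-1}(2\delta_v^+-\delta_v)=(I-\gamma P)^{-1}|\delta_v|.$$

Stationarity gives $\Phi_\psi=BE_1/(1-\gamma)$, so (11) reduces to (1).

**Power rates.** Take $\psi(y)=y^q$ with $q\ge1$ and $\kappa\gamma^q<1$, and let $d$ be stationary for $P$. Then (12) reads

$$\sum_xd(x)|e(x)|^q\ \le\ \Phi_\psi(v)\ \le\ \frac{3^q}{1-\kappa\gamma^q}\sum_xd(x)|e(x)|^q.$$

If $\kappa\gamma^q\le1/2$, the quantity $\Phi_\psi^{1/q}$ is within a factor of six of the weighted $\ell_q$ value error, whatever the size of the MDP.

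Summing the decreases limits the activity at each entry, even if other entries are never updated.

**Corollary 1 (Cumulative Bellman Error).** *Consider any sequence of asynchronous expected updates, at entries $x_t$ with step sizes $\alpha_t\in(0,1]$. Suppose $\|v_0-v_*\|_\infty\le R$. For every entry $x$ and admissible $\psi$,*

$$\sum_{t:\,x_t=x}\alpha_t\,\psi\big(|\delta_{v_t}(x)|\big)\le\sum_{j\ge0}\kappa^j\psi(3\gamma^jR).\tag{15}$$

*In particular, for $0<\tau\le3R$ and $Z=3R/\tau$,*

$$\sum_{t:\,x_t=x}\alpha_t\,\mathbb 1\big(|\delta_{v_t}(x)|>2\tau\big)\le(1+H\log Z)\,Z^{\max(1,q_*)}.\tag{16}$$

*Proof.* Let $d$ be the point mass at $x$, sum (11) over time, and apply (12). This proves (15).

Now take $\psi(y)=(y-\tau)^+$ and divide by $\tau$. The left side of (16) is then at most $\sum_j\kappa^j(\gamma^jZ-1)^+$. A nonzero term has $\gamma^{-j}<Z$, so there are at most $1+H\log Z$ such terms. Each is at most $Z(\gamma^{-j})^{q_*-1}\le Z^{\max(1,q_*)}$. □

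## 4 A Coordinate-Descent Interpretation of Expected Q-Learning

For a symmetric positive definite linear system, a Gauss–Seidel step minimizes a convex quadratic along one coordinate. Theorem 1 gives the same interpretation for the Bellman optimality equation, which is nonlinear and has no such symmetry.

For $B\subseteq\mathcal X$, let $v^B$ be the vector that agrees with $v$ outside $B$ and has zero Bellman error on $B$. It exists and is unique because $T$ remains a contraction when the entries outside $B$ are held fixed.

**Corollary 2 (Bellman Updates as Convex Minimization).** *Let $d>0$, and let $\psi$ be admissible and positive on $(0,\infty)$.*

*(a) The vector $v^B$ is the unique minimizer of $\Phi_\psi$ among vectors that agree with $v$ outside $B$.*

*(b) Every subgradient $g$ of $\Phi_\psi$ at $v$ satisfies $g(x)\delta_v(x)\le-d(x)\psi(|\delta_v(x)|)$ for all $x$. The update (5) is the unique minimizer of the affine model $\Phi_\psi(v)+g^\top(w-v)$ over the box $|w-v|\le D|\delta_v|$.*

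*Proof.* A finite convex function is continuous, and the lower bound in (12) tends to infinity with $\|v\|_\infty$. A minimizer in (a) therefore exists. If its Bellman error were nonzero at some $x\in B$, an update of $x$ would lower $\Phi_\psi$. This proves (a).

For (b), let $\mathbf 1_x$ be the coordinate vector of $x$. The subgradient inequality and (11) give

$$g(x)\delta_v(x)\le\Phi_\psi\big(v+\delta_v(x)\mathbf 1_x\big)-\Phi_\psi(v)\le-d(x)\psi(|\delta_v(x)|).$$

Thus $g(x)$ and $\delta_v(x)$ have strictly opposite signs whenever $\delta_v(x)\ne0$. In every coordinate where the box has positive width, the model is minimized only at the endpoint $v(x)+\alpha(x)\delta_v(x)$. □

When the updated state has no self-transition, $v^{\{x\}}$ is the ordinary update with step size one. Asynchronous value iteration is then exact coordinate descent on $\Phi_\psi$, in any order. Part (b) extends the trust-region corollary of Sharifnassab & Sutton (2026) to control by applying their argument to the new objective.

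## 5 Limits of the Descent Inequality

Theorem 1 differs from (1) in its objective and in its rate. This section shows that both changes are needed. We state the results for value iteration with $\kappa=A$. Appendix B.4 transfers the lower bounds of Theorems 2 and 3 to Q-learning.

In prediction, $\delta_v$ is affine in $v$, so convexity in the Bellman error and convexity in the estimates coincide. In control, only the second is compatible with descent in general.

**Proposition 1.** *If $A\gamma\ge1$, there is an MDP with $A+1$ states and $A$ actions with the following property. For every convex $f$ minimized at zero, some nontrivial one-state update fails to decrease $f(\delta_v)$.*

The example is given in Appendix A.

Next, fix $A$, $\gamma$, and a rate $\psi$. Consider all $A$-action MDPs whose uniform-policy chain is ergodic, with $d$ its stationary distribution. Let $C(\psi)$ be the infimum of the constants $C$ for which each such MDP has a function $\Phi\ge0$, convex or not, that satisfies (11) for one-state updates and is at most $C$ on $\{\|v-v_*\|_\infty\le1\}$.

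**Theorem 2 (Exact Criterion for Size-Independent Descent).** *For every rate $\psi$,*

$$\sum_{j\ge1}A^{j-1}\psi(\gamma^j)\ \le\ C(\psi)\ \le\ \sum_{j\ge0}A^j\psi(3\gamma^j).\tag{17}$$

*Hence $C(\psi)$ is finite if and only if $\psi$ is admissible.*

Below the critical power $q_*$, neither other weights nor polynomial dependence on the number of states can help. For $q\ge1$, let

$$\Lambda_q(n)\stackrel{\rm def}{=}\sup\sum_t\alpha_t|\delta_{v_t}(s_t)|^q.$$

The supremum is over $A$-action MDPs with at most $n$ states, initial vectors with $\|v_0-v_*\|_\infty\le1$, and sequences of one-state updates. A nonnegative objective that drops by $\alpha|\delta_v(s)|^q$ at each update must be at least this sum at $v_0$. Conversely, in a fixed MDP, the supremum of the sum over sequences starting at $v$ is such an objective. Thus $\Lambda_q(n)$ is the best possible worst-case bound on these objectives over the unit ball around $v_*$.

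**Theorem 3 (Linear versus Exponential Constants).** *Let $A\ge2$ and $q\ge1$.*

*(a) If $A\gamma^q<1$, then $\Lambda_q(n)\le3^qn/(1-A\gamma^q)$.*

*(b) If $A\gamma^q>1$, then $\Lambda_q(n)\ge2^{cn}$ for some $c=c(A,\gamma,q)>0$ and all large $n$.*

*(c) For every $\gamma\in(0,1)$ and $n\ge2$,*

$$\Big(\frac{\gamma^3}{1-\gamma^3}\Big)^{\lfloor(n-2)/3\rfloor}\le\Lambda_1(n)\le(40H)^n.$$

Both theorems are proved in Appendix B. By (c), every asynchronous trajectory has finite length, so every discounted MDP has an objective with a linear decrease. We do not claim that this last objective is convex.

## 6 Finite-Sample Guarantees without Coverage

We now apply the descent inequality to sampled Q-learning. At step $t$, the pair $x_t=(s_t,a_t)$ is chosen by an arbitrary rule that may depend on the past. Conditional on the past and this choice, $(r_t,s'_t)$ is drawn from the MDP at $x_t$, and

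$$v_{t+1}(x_t)=(1-\alpha)v_t(x_t)+\alpha\big(r_t+\gamma\max_av_t(s'_t,a)\big).\tag{18}$$

Other entries are unchanged. This includes a single trajectory under any changing behavior policy. Some pairs may never be visited, so the value error need not become small. We can still bound the number of large Bellman errors that the learner encounters.

**Theorem 4 (Finite-sample bound).** *Suppose rewards lie in $[0,1]$ and $0\le v_0\le H$. Let $0<\varepsilon\le H$, $0<\zeta<1$, $N\ge1$, and*

$$0<\alpha\le\frac{\varepsilon^2}{18H^4\log(2|\mathcal X|N/\zeta)}.$$

*Put $Z=9H/\varepsilon$ and $q_*=\log A/\log(1/\gamma)$. With probability at least $1-\zeta$, every pair $x$ satisfies*

$$\#\{t<N:\ x_t=x,\ |\delta_{v_t}(x)|>\varepsilon\}\le\frac{1+H\log Z}{\alpha}\,Z^{\max(1,q_*)}.\tag{19}$$

Appendix C contains the proof. At the largest permitted step size, the count per pair depends only logarithmically on the number of states and the length of the run. The exponent $q_*$ is large for long horizons. For expected updates it is unavoidable: in Appendix B.1, one state receives $(2/A)\varepsilon^{-q_*}$ updates of size $\varepsilon=\gamma^k$, for arbitrarily large odd $k$.

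## 7 Related Works

The closest result is inequality (1) of Sharifnassab & Sutton (2026). They relate it to the weighted $\ell_1$ residual estimate of Frommer & Szyld (2023, Eq. (24)) and to copositive Lyapunov functions (Mason & Shorten 2007). These results concern linear updates, as does the work of Vladimirov, Elsner & Beyn (2000) on bounded variation under arbitrary switching. The cancellation in Lemma 1 is a one-sided, time-unrolled form of the weighted $\ell_1$ argument. The growing tolerances allow it to work when $M$ has spectral radius one or more. Gradient interpretations of TD (Ollivier 2018; Liu & Olshevsky 2021) concern the averaged update for a fixed policy.

Lyapunov functions for Q-learning include the smoothed maximum norm of Chen et al. (2021) and the switching-system constructions of Lee (2026). They certify progress after averaging over a sampling distribution that covers all entries. Theorem 1 certifies progress for each selected entry. We know of no earlier convex objective with this property for general discounted control.

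Several ingredients of (10) are classical. The linear programming formulation goes back to Manne (1960), and Petrik & Zilberstein (2009) penalize its violated constraints to obtain approximate solutions. Minimizing one error within a tolerance in another, and then integrating over the tolerance, is the idea of real interpolation (Bergh & Löfström 1976). Tartar (1972) applies that method to nonlinear maps. The exponent $\log A/\log(1/\gamma)$ also governs lookahead-tree planning (Hren & Munos 2008). Exponentially long executions of asynchronous shortest-path algorithms are well known (Bertsekas & Tsitsiklis 1989). Theorem 3 accounts for the sizes of the updates and locates the threshold in the discount.

Under coverage assumptions, Li et al. (2024) and Peng (2026) bound the maximum value error of Q-learning with polynomial dependence on the horizon. Theorem 4 concerns a weaker criterion without those assumptions and does not improve their rates. Its proof uses the noise decomposition of Tsitsiklis (1994) and, like Zeng, Feng & Yin (2018), compares sampled and exact updates along the same schedule.

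## 8 Discussion

A changing greedy policy rules out descent on a convex loss of the Bellman error, but descent on a convex function of the estimates survives. The function constructed here extends the absolute Bellman error from prediction to control, and it attains every convex rate that is possible with size-independent constants.

The objective is an analytical tool. It is defined by optimization problems and uses $v_*$ as a reference level, and the algorithm never evaluates it. Its monotonicity concerns expected updates only. We do not know whether convexity and a linear decrease can always be obtained together when the constants may depend on the MDP. Average reward and general function approximation also remain outside this analysis.

## AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

# APPENDIX

## A Failure of Convex Bellman-Error Losses in Control

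*Proof of Proposition 1.* Take $A+1$ states and zero rewards. At each state, the $A$ actions lead deterministically to the $A$ other states. Let $\mathbf 1$ be the all-ones vector. At $v=-H\mathbf 1$, the Bellman error is $\mathbf 1$.

Update state $s$ with step size one. The new error vector $\delta^{(s)}$ equals $0$ at $s$ and $1+\gamma$ elsewhere. Its average over $s$ is $c\mathbf 1$, where $c=A(1+\gamma)/(A+1)\ge1$. Since $f$ is convex and minimized at zero,

$$f(\mathbf 1)\le f(c\mathbf 1)\le\frac1{A+1}\sum_sf(\delta^{(s)}).$$

At least one of these updates therefore fails to decrease $f$. □

## B Proofs of the Sharpness Results

All examples in this appendix have zero rewards, so $v_*=0$, and they use step size one. The size of an update then equals the absolute Bellman error at the updated state. Actions are duplicated at states that need fewer than $A$.

### B.1 Proof of Theorem 2

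The upper bound follows from Theorem 1 when $\psi$ is admissible and is infinite otherwise.

For the lower bound, take a complete $A$-ary tree of depth $K$. Actions at an internal node lead to its children. A leaf stays in place or moves to the root, each with probability $1/2$. The uniform-policy chain is irreducible and aperiodic, and each depth below $K$ has total stationary mass $1/(K+2)$.

Set $v_0=1$ at odd depths and $v_0=0$ at even depths. We run one phase for each odd $k<K$, in increasing order. At the start of phase $k$, all nodes of depth less than $k$ have value zero, and the others have their initial values. For each node $y$ of depth $k-1$ in turn, do the following.

1. Update $y$ and then its ancestors, moving toward the root. The node of depth $k-j$ on this path rises from $0$ to $\gamma^j$.
2. Update the children of $y$. They become zero, because all nodes of depth $k+1$ are zero.
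3. Update $y$ and its ancestors again. They return to zero.

After the phase, all depths up to $k+1$ are zero, as the next phase requires.

For $1\le j\le k$, a node of depth $k-j$ lies on $A^{j-1}$ of these paths. It therefore receives $2A^{j-1}$ updates of size $\gamma^j$ during phase $k$. Any $\Phi\ge0$ satisfying (11) must have

$$\Phi(v_0)\ge\frac{2}{K+2}\sum_{\substack{k<K\\k\text{ odd}}}\ \sum_{j=1}^kA^{j-1}\psi(\gamma^j).$$

For each fixed $j$, the coefficient of $A^{j-1}\psi(\gamma^j)$ tends to one as $K\to\infty$. All terms are nonnegative, so the lower bound in (17) follows. □

### B.2 Amplifiers and the lower bounds of Theorem 3

An *amplifier* is a set $G$ of states with a designated output state. Its transitions lead either into $G$ or to one outside state, the input. It has *gains* $g_1,\dots,g_k$ if there are two schedules of updates within $G$ that behave as follows for every $h>0$.

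- *Loading* is run with $G$ initially zero and the input at $h$. The output stays zero.
- *Release* is run afterwards, with the input at zero. For $i=1,\dots,k$, the output rises to $g_ih$ in one update and later falls to zero in one update. At the end, all of $G$ is zero.

Amplifiers compose. Let the output of $G$ be the input of $G'$. During the release of $G$, insert a loading of $G'$ after each rise and a release of $G'$ after each fall. These insertions do not affect $G$, which has no transition into $G'$. The union is therefore an amplifier whose gains are all products $g_ig'_l$.

To start a chain of $L$ copies, add two states. One has value zero and is never updated. The other leads to it, starts at value one, and serves as the first input. Load the chain, update the input to zero, and release. The rises of the last output show that

$$\Lambda_q(2+L|G|)\ge\Big(\sum_ig_i^q\Big)^L.\tag{B.1}$$

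For $L=0$, the update of the input alone gives this bound.

**A tree amplifier.** Take a complete $A$-ary tree of depth $K$, with its root as output and actions leading to children. Each leaf leads to a storage state of its own, and every storage state leads to the input. There are at most $3A^K$ states.

Loading updates all storage states to $\gamma h$. Release treats the leaves one at a time. First update the leaf and its ancestors, which raises the root to $\gamma^{K+2}h$. Then update the leaf's storage state, the leaf, and its ancestors, which returns them all to zero.

Thus $\sum_ig_i^q=\gamma^{2q}(A\gamma^q)^K$. If $A\gamma^q>1$, fix $K$ so that this is at least two. Then (B.1) gives $\Lambda_q(n)\ge2^{\lfloor(n-2)/(3A^K)\rfloor}$, which proves (b).

**A cycle amplifier.** Take states $y_1,y_2,y_3$, with output $y_3$. From $y_1$, one action leads to the input and another to $y_3$. State $y_2$ leads to $y_1$, and $y_3$ leads to $y_2$. Loading updates $y_1$ to $\gamma h$.

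Suppose the input is zero and the three values are $(z,0,0)$. Updating in the order $y_2,y_1,y_3,y_2,y_1,y_3$ assigns the values

$$\gamma z,\quad0,\quad\gamma^2z,\quad0,\quad\gamma^3z,\quad0,$$

and leaves $(\gamma^3z,0,0)$. Release repeats this round $k$ times and then updates $y_1$ to zero. The gains are $\gamma^3,\gamma^6,\dots,\gamma^{3k}$. Letting $k\to\infty$ in (B.1) with $q=1$ proves the lower bound in (c). □

### B.3 The upper bounds of Theorem 3

Part (a) follows by summing (15) over states with $\psi(y)=y^q$ and $R=1$. The upper bound in (c) is the case $B=\mathcal X$ of the next lemma.

We first record that the partial solutions of Section 4 satisfy

$$\|v^B-w^B\|_\infty\le\max_{x\notin B}|v(x)-w(x)|,\tag{B.2}$$

where an empty maximum is zero. Indeed, by (3), the difference at any entry of $B$ is at most $\gamma\|v^B-w^B\|_\infty$. A nonzero maximum must therefore be attained outside $B$.

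**Lemma 3 (Finite length).** *Consider a finite sequence in which each step is either an asynchronous expected update of an entry in $B$ or an arbitrary change of one entry outside $B$. Let $L$ and $V$ be the total absolute movement inside and outside $B$, respectively, and let $r=\|v_0-v_0^B\|_\infty$. Then*

$$L\le(40H)^{|B|}(r+V).$$

*Proof.* We use induction on $|B|$. The empty case is immediate.

Divide the sequence into epochs. An epoch ends as soon as every entry of $B$ has received total step size at least one within it, and the last epoch may be incomplete. For epoch $i$, let $v$ be its initial vector and $V_i$ its outside movement. Put $z=v^B$, $r_i=\|v-z\|_\infty$, and $c_i=r_i+V_i$.

Outside $B$, the iterates of this epoch stay within $V_i$ of $z$. For $x\in B$, induction over the steps using (3) gives

$$|v_t(x)-z(x)|\le\gamma c_i+(1-\gamma)c_i\prod(1-\alpha)\le c_i,\tag{B.3}$$

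where the product is over the updates of $x$ so far in the epoch. At the end of a complete epoch, each product is at most $\exp(-1)<1/2$. By (B.2), the partial solution has moved by at most $V_i$. Hence $r_{i+1}\le(1-\frac1{2H})c_i+V_i$. Summing gives $\sum_ic_i\le r+2V+(1-\frac1{2H})\sum_ic_i$, and so

$$\sum_ic_i\le4H(r+V).\tag{B.4}$$

In each epoch, some $x\in B$ receives total step size less than two. Take the last entry to reach one, or an entry that never does. By (3) and (B.3), its absolute Bellman error is at most $2c_i$ throughout the epoch, so it moves by at most $4c_i$ in total.

Apply the induction hypothesis to this epoch with $B'=B\setminus\{x\}$. The movement outside $B'$ is at most $V_i+4c_i$. Since $z^{B'}=z$, (B.2) gives $\|v-v^{B'}\|_\infty\le2r_i$. The movement inside $B$ during the epoch is therefore at most

$$4c_i+(40H)^{|B|-1}(2r_i+V_i+4c_i)\le10\,(40H)^{|B|-1}c_i.$$

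Summing over epochs and using (B.4) completes the induction. □

### B.4 Transfer to Q-learning

In the examples of B.1 and B.2, no updated state has a self-transition. Initialize every action value at $s$ to $v_0(s)$. Replace each update of $s$ by unit-step updates of its $A$ action values. After each such block, the largest action value at every state equals the corresponding state value in the original sequence. At least one update in the block is as large as the original update.

The lower bounds of Theorem 3 thus hold unchanged for Q-learning on MDPs with $n$ states. The lower bound of Theorem 2 holds with an extra factor $1/A$, because the stationary weight of $(s,a)$ is $d(s)/A$. The admissibility criterion is therefore the same.

## C Proof of the Finite-Sample Bound

*Proof of Theorem 4.* The iterates and the sampled targets in (18) stay in $[0,H]$. Define

$$\xi_t=r_t+\gamma\max_av_t(s'_t,a)-Tv_t(x_t).$$

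Conditional on the past and on $x_t$, this variable has mean zero and lies in an interval of length $H$. Let $w_0=0$ and $w_{t+1}(x_t)=(1-\alpha)w_t(x_t)+\alpha\xi_t$, with other entries unchanged.

**Sampling noise.** Fix $x$. Let $\xi^{(i)}$ be the noise at its $i$th visit before time $N$, or zero if there is no such visit. The visit times are stopping times, so these variables are martingale differences. After $k$ visits, the entry $w(x)$ equals $\sum_{i\le k}\alpha(1-\alpha)^{k-i}\xi^{(i)}$. The squared coefficients sum to at most $\alpha$.

Put $\eta=\varepsilon/(6H)$. For each fixed $k$, the Azuma–Hoeffding inequality bounds the probability that this sum exceeds $\eta$ in absolute value by

$$2\exp\Big(-\frac{2\eta^2}{\alpha H^2}\Big)\le\frac{\zeta}{|\mathcal X|N}.$$

A union bound over $x$ and $k\le N$ shows that, with probability at least $1-\zeta$, $\|w_t\|_\infty\le\eta$ for all $t\le N$. We work on this event.

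**Comparison with expected updates.** Let $\bar v_t$ start at $v_0$ and follow expected updates with step size $\alpha$ along the realized sequence $x_t$. The difference $z_t=v_t-w_t-\bar v_t$ starts at zero and satisfies

$$z_{t+1}(x_t)=(1-\alpha)z_t(x_t)+\alpha(Tv_t-T\bar v_t)(x_t).$$

If $\|z_t\|_\infty\le\gamma H\eta$, then $\|v_t-\bar v_t\|_\infty\le H\eta$, and (3) gives $\|z_{t+1}\|_\infty\le\gamma H\eta$. By induction, these bounds hold for all $t\le N$. Hence

$$\|\delta_{v_t}-\delta_{\bar v_t}\|_\infty\le2H\eta=\varepsilon/3.$$

Every time counted in (19) therefore has $|\delta_{\bar v_t}(x)|>2\varepsilon/3$. Corollary 1 holds for every schedule, including the realized one. Applying (16) to $\bar v_t$ with $R=H$ and $\tau=\varepsilon/3$ proves (19). □
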